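\documentclass[11pt,a4paper]{article}

\title{On the possible limit distributions of the mean absolute deviation about the mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\dto}{\rightsquigarrow}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\eps}{\varepsilon}
\newcommand{\MADn}{\hat{\theta}_n}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\maketitle

\begin{abstract}
For independent random sampling, all nondegenerate limit distributions of the affinely normalized sample mean absolute deviation are determined, with no assumption on moments or smoothness. If the mean is finite, necessary and sufficient conditions for convergence are given. If it is not, necessary and sufficient conditions are given for convergence to a limit other than the totally skewed stable law of index one. In particular, the statistic is asymptotically normal if and only if the population is attracted to the normal law, has no atom at its mean, and is not uniform on two points.
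\par\medskip
\noindent\emph{Key words:} Cauchy distribution; dispersion; domain of attraction; L\'evy process; regular variation; stable distribution.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $X, X_1, X_2, \ldots$ have a common nondegenerate distribution function $F$, and let $\bar X_n$ be the average of $X_1, \ldots, X_n$. The statistic
\[
  \MADn = \frac1n \sum_{i=1}^n |X_i - \bar X_n|
\]
measures the dispersion of the sample. If $\mu = \E[X]$ is finite, it estimates $\theta = \E|X - \mu|$. Since it is often preferred to the standard deviation for heavy-tailed data, one would like to know for which $F$ it has a limit distribution, and which limits can occur.

For independent observations with finite variance and no atom at $\mu$, asymptotic normality is classical; see \citet{pollard}, \citet[Example~19.25]{vdv} and, for higher-order terms, \citet{baburao}. \citet{segers} proved an expansion for stationary, ergodic sequences with a finite mean. For $\mu = 0$, and with $x^\pm = \max(\pm x, 0)$, it can be written as
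\begin{equation}
\label{eq:segers}
  \frac{\MADn}{2} = \max_{\lambda \in \{F(0-), F(0)\}} \frac1n \sum_{i=1}^n \{\lambda X_i^+ + (1-\lambda) X_i^-\} + o(|\bar X_n|) \quad \text{a.s.}
\end{equation}
He deduced the limit distribution for strongly mixing sequences with finite variance, under a condition on the mixing rate. He also obtained a stable limit for independent observations with balanced, regularly varying tails of index $\alpha \in (1,2)$ and no atom at $\mu$, and remarked that an atom leads to a non-stable limit. For finite variances, the representation as a maximum appears in \citet[Example~2]{gks}. \citet{bk} treat higher absolute moments, joint convergence with quantiles, and functionals of mixing processes.

All these conditions are sufficient ones, and all of them include a finite mean. Converse theorems are known for Student's statistic \citep{ggm, cg}, but we know of none for $\MADn$. The obstacle is visible in \eqref{eq:segers}. If there is an atom at the mean, the statistic is asymptotically a nonlinear function of the sums of the positive and of the negative parts. The same happens if the mean does not exist. Oscillations in the two tails of $F$ might then compensate each other, so that $\MADn$ converges while neither sum does.

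This paper shows that, for independent observations, such compensation is impossible when the limit is a nonlinear function of the two sums. The resulting classification for infinite variances is as follows.
\begin{itemize}
\item Let $\mu = 0$ and let $F$ be continuous at $0$. A limit exists if and only if $F(0) X^+ + \{1 - F(0)\} X^-$ is in a stable domain of attraction. The variable $X$ itself need not be.
\item Let $\mu = 0$ be an atom. Apart from two cases of index one, which are also characterized, a limit exists if and only if $X$ is attracted to a stable law of index $\alpha \in (1,2]$ and, for $\alpha = 2$, the truncated second moments of $X^+$ and $X^-$ are balanced.
\item Let $\E|X| = \infty$. A limit is a maximum of two independent nonnegative stable variables, or a member of a family which is attached to Cauchy tails and can depend on the whole of $F$, or a totally skewed stable law of index one. We find exact conditions for the first two kinds. For the third kind we obtain only a necessary condition.
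\end{itemize}
The precise statements are Theorems~\ref{thm:finite} and~\ref{thm:infinite}, and the main work lies in the necessity of their conditions. An expansion which requires no moments represents subsequential limits through two L\'evy processes (Section~\ref{sec:expansion}). The right and left tails of the limit yield two equations for their Laplace exponents, which we solve (Section~\ref{sec:ident}). The classification then follows (Section~\ref{sec:dto}).

\section{Asymptotic expansion}
\label{sec:expansion}

Let $\hat F_n$ be the empirical distribution function and put
\[
  U_n = \sum_{i=1}^n X_i^+, \qquad V_n = \sum_{i=1}^n X_i^-, \qquad T_n = \frac{n \MADn}{2} = \sum_{i=1}^n (\bar X_n - X_i)^+ .
\]
Writing $\dto$ for weak convergence, we ask when there are $a_n > 0$ and $b_n \in \RR$ such that
\begin{equation}
\label{eq:conv}
  (T_n - b_n)/a_n \dto L, \qquad L \text{ nondegenerate.}
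\end{equation}
The first lemma rests on a form of the identity of \citet{knight}. Taking $c = \mu$ in it gives \eqref{eq:segers}.

\begin{lemma}
\label{lem:exp}
Let $X_1, X_2, \ldots$ be stationary and ergodic. For all $c \in \RR$,
\[
  \Bigl| T_n - \sum_{i=1}^n (c - X_i)^+ - n \int_c^{\bar X_n} F(x) \, \diff x \Bigr| \le n \, |\bar X_n - c| \, \|\hat F_n - F\|_\infty ,
\]
and the last factor tends to zero almost surely. If $\E|X| = \infty$, then $T_n / \max(U_n, V_n) \to 1$ almost surely.
\end{lemma}

\begin{proof}
The function $y \mapsto \sum_i (y - X_i)^+$ is a primitive of $n \hat F_n$. This gives the inequality, and the Glivenko--Cantelli theorem holds for ergodic sequences. For the last claim, take $c = 0$. We have $\max(U_n, V_n) = V_n + n \bar X_n^+ \ge n |\bar X_n|$ and $\int_0^y F = y^+ + o(|y|)$ as $|y| \to \infty$, while $n = o(U_n + V_n)$ almost surely.
\end{proof}

From here until Corollary~\ref{cor:normal}, the $X_i$ are independent and $\E[X^2] = \infty$. In particular, $\|\hat F_n - F\|_\infty = O_p(n^{-1/2})$. For $x > 0$, define
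\[
  m_\pm(x) = \E[\min(X^\pm, x)], \qquad Q_\pm(x) = \E[\min(X^\pm/x, 1)^2],
\]
as well as $m = m_+ + m_-$, $Q = Q_+ + Q_-$, and the truncated mean $\mu(x) = m_+(x) - m_-(x)$. Since $m(x) \le R + x \{\Pr[|X| > R] \, Q(x)\}^{1/2}$ for every $R > 0$,
\begin{equation}
\label{eq:mQ}
  x^2 Q(x) \to \infty, \qquad m(x)^2 = o(x^2 Q(x)), \qquad x \to \infty .
\end{equation}
The same holds for $m_+$ and $Q_+$ if $\E[(X^+)^2] = \infty$. In the spirit of stochastic compactness \citep{feller67}, call $r_n > 0$ \emph{admissible} along a subsequence if, along it,
\begin{equation}
\label{eq:adm}
  \lim_{R \to \infty} \limsup_n \, n Q(R r_n) = 0 .
\end{equation}
In that case $n Q(r_n) = O(1)$, so that $\sqrt n = o(r_n)$ and $\sqrt n \, m(r_n) = o(r_n)$.

A \emph{triple} $(U, V, \Lambda)$ consists of two independent L\'evy processes without negative jumps and a nondecreasing function $\Lambda : \RR \to [0,1]$. With it we associate
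\[
  Y = U - V, \qquad H(y) = \int_0^y \Lambda(z) \, \diff z, \qquad W(t) = V(t) + t H\bigl(Y(t)/t\bigr).
\]

\begin{lemma}
\label{lem:sub}
Let $r_n$ be admissible along a subsequence. Let $u_n = m_+(r_n) + O(r_n/n)$ and $v_n = m_-(r_n) + O(r_n/n)$, and put $c_n = u_n - v_n$ and $d_n = v_n + \int_0^{c_n} F$. There are a triple and a further subsequence along which $F(c_n + r_n y/n) \to \Lambda(y)$ for almost all $y$ and, whenever $k/n \to t \in (0, \infty)$,
\[
  r_n^{-1} (U_k - k u_n, \, V_k - k v_n, \, T_k - k d_n) \dto \bigl(U(t), V(t), W(t)\bigr).
\]
\end{lemma}

\begin{proof}
Truncation at $R r_n$ and Chebyshev's inequality show that the first two coordinates are tight for $k = n$. By the convergence criterion for triangular arrays \citep[Chapter~15]{kallenberg}, a subsequential limit is infinitely divisible, and its L\'evy measure is the limit of $n \Pr[(X^+, X^-)/r_n \in \cdot \,]$. This measure lives on the two positive half-axes. Since $X^+ X^- = 0$, the truncated covariance of the two coordinates is $O(n \, m(r_n)^2 / r_n^2) = o(1)$. The coordinates of the limit are thus independent. For $k/n \to t$, the limit is the associated L\'evy process at time $t$.

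Helly's theorem provides $\Lambda$. Put $Y_{n,k} = (U_k - V_k - k c_n)/r_n$. We have $\sqrt k \, |\bar X_k| = o_p(r_n)$, so Lemma~\ref{lem:exp} with $c = 0$ gives
\[
  \frac{T_k - k d_n}{r_n} = \frac{V_k - k v_n}{r_n} + \frac kn \int_0^{n Y_{n,k}/k} F(c_n + r_n y/n) \, \diff y + o_p(1).
\]
As a function of its upper limit, the integral converges to $H$ locally uniformly.
\end{proof}

Unless stated otherwise, we take $u_n = m_+(r_n)$ and $v_n = m_-(r_n)$. The next lemma shows when the norming constants in \eqref{eq:conv} can serve as $r_n$.

\begin{lemma}
\label{lem:tight}
Assume \eqref{eq:conv}, and let $F(x') > 0$ and $F(x''-) < 1$. Then $a_n$ is admissible along every subsequence on which $\Pr[\bar X_n \ge x']$ and $\Pr[\bar X_n \le x'']$ are bounded below by some $\eta > 0$.
\end{lemma}

\begin{proof}
We prove \eqref{eq:adm} for $Q_+$ when $\E[(X^+)^2] = \infty$. This implies $\sqrt n = o(a_n)$, which takes care of $Q_-$ if $\E[(X^-)^2] < \infty$. The other cases follow by symmetry.

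If the claim fails, there are $\eps \in (0, \eta/4)$, a further subsequence, and $r_n$ with $r_n/a_n \to \infty$ and $n Q_+(r_n) = \eps$. Put $w_n = n m_+(r_n)$, which is $o(\sqrt n \, r_n)$ by \eqref{eq:mQ}. The variables $\{\sum_{i \le n} \min(X_i^+, r_n) - w_n\}/r_n$ have mean zero, variances $\eps - o(1)$ and bounded fourth moments. Their subsequential limits are nondegenerate infinitely divisible laws without negative jumps, and hence are unbounded above. Together with Chebyshev's inequality, this gives
\[
  \Pr[U_n > w_n + r_n] \le 2 \eps, \qquad \liminf_n \Pr[U_n > w_n + 4 r_n] > 0 .
\]

Form a second sample, marked by primes, by replacing the nonnegative observations with the first terms of an independent sequence drawn from the law of $X$ given $X \ge 0$. It has the same law as the first sample, and $V_n' = V_n$. Let $\tilde U_n$ be the sum of the first $\lfloor n \Pr[X \ge 0] \rfloor$ terms of that sequence. Then $\tilde U_n$ is independent of the first sample, and
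\[
  \E[\min(|U_n' - \tilde U_n|/r_n, 1)] = O(\sqrt n \, m_+(r_n)/r_n) \to 0 .
\]
The event $\{\bar X_n \ge x', \ U_n \le w_n + r_n, \ U_n' \ge w_n + 2 r_n\}$ therefore has probability bounded away from zero. On it, $n |\bar X_n| \le n|x'| + w_n + r_n = o(\sqrt n \, r_n)$, and so
\[
  T_n' - T_n = n \int_{\bar X_n}^{\bar X_n'} \hat F_n' + n \int_0^{\bar X_n} (\hat F_n' - \hat F_n) \ge \{F(x') + o_p(1)\} \, r_n .
\]
This contradicts $T_n' - T_n = O_p(a_n)$.
\end{proof}

\section{Identification of the limits}
\label{sec:ident}

Assume \eqref{eq:conv}. A triple obtained from Lemma~\ref{lem:sub} with $r_n = a_n$ is called a \emph{limit triple}. By the convergence of types theorem, $W(1)$ has the law of a translate of $L$, and
\begin{equation}
\label{eq:type}
  W(t) \eqd a(t) W(1) + b(t), \qquad t > 0,
\end{equation}
where $a(t)$ is the limit of $a_k/a_n$ as $k/n \to t$ along the subsequence. Put
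\[
  \lambda_\pm = \Lambda(\pm\infty), \qquad M = \lambda_+ U + (1 - \lambda_-) V .
\]
The \emph{L\'evy tail} of a process is the mass that its L\'evy measure gives to $(x, \infty)$. Stable processes may have a drift.

\subsection{The right tail}

\begin{lemma}
\label{lem:right}
For a limit triple, $M$ is stable with some index $\alpha \in (0, 2]$. If $\alpha = 2$, all moments of $L$ are finite. If $\alpha < 2$ and $M$ has L\'evy tail $C x^{-\alpha}$, then $a(t) = t^{1/\alpha}$ and $\Pr[L > x] \sim C x^{-\alpha}$ as $x \to \infty$. In particular, $\alpha$ and $C$ are the same for all limit triples.
\end{lemma}

\begin{proof}
If $\Lambda$ is constant, then $W = M$, and \eqref{eq:type} is the definition of stability. So let $\lambda_- < \lambda_+$, in which case both coefficients in $M$ are positive. Write $N = (U, V)$ and $W(t) = g_t(N(t))$, where $g_t(x,y) = y + t H((x-y)/t)$. The function $g_t$ vanishes at the origin and is $1$-Lipschitz for the maximum norm. Moreover, $g_t(z) = g_0(z) + o(\|z\|)$ as $\|z\|/t \to \infty$, where
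\[
  g_0(x,y) = \max_{\lambda \in \{\lambda_-, \lambda_+\}} \{\lambda x + (1-\lambda) y\}.
\]
If $\Pi$ is the L\'evy measure of $N$, then $\nu(x) = \Pi(g_0 > x)$ is the L\'evy tail of $M$. If $\nu \equiv 0$, then $N$ is Gaussian and we are done. Otherwise $W(t)$ is unbounded, so $a(t) > 0$.

As $t \to 0$, we have $W(t) \to 0$ in probability, whence $a(t) \to 0$ and $b(t) \to 0$. Also, $t^{-1} \Pr[N(t) \in \cdot \,] \to \Pi$ away from the origin \citep[Corollary~8.9]{sato}. At continuity points $x > 0$ of $\nu$, it follows that $t^{-1} \Pr[W(t) > x] \to \nu(x)$, and thus
\[
  n \Pr[W(1) > x / a(1/n)] \to \nu(x).
\]
A monotone function for which such a limit is finite and positive on an interval is regularly varying, and the limit is a power \citep[Section~VIII.8, Lemma~3]{feller71}. So $\nu(x) = C x^{-\alpha}$, and $0 < \alpha < 2$ because $\nu$ is a L\'evy tail.

Now fix $t$ and $\eps \in (0,1)$, and let $x \to \infty$. The probability that $N$ has at least two jumps larger than $x^{3/4}$ by time $t$ is $O(x^{-3\alpha/2})$. Once the jumps of that size are removed, the moment generating functions of the coordinates of $N(t)$ are bounded at $\pm x^{-3/4}$. The remaining part thus exceeds $\eps x$ in norm with probability $O(\exp(-\eps x^{1/4}))$. Outside these two events, $|W(t) - g_t(z)| \le \eps x$, where $z$ is the single large jump, or zero if there is none. Letting $\eps \to 0$, we get $\Pr[W(t) > x] \sim t C x^{-\alpha}$. By \eqref{eq:type}, $a(t) = t^{1/\alpha}$.

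Finally, as $t \to 0$, the variable $W(t)/\sqrt t = g_{\sqrt t}(N(t)/\sqrt t)$ converges weakly to $g_0$ evaluated at the Gaussian component of $N(1)$. Since $a(t)/\sqrt t \to 0$, this limit is degenerate, and so the Gaussian component vanishes.
\end{proof}

\subsection{The left tail}

Lemma~\ref{lem:right} concerns only one combination of $U$ and $V$. To separate them, we need to solve a functional equation. For $0 \le \lambda_- < \lambda_+ \le 1$, put
\[
  \sigma_\lambda = \frac{\lambda}{\lambda_+}, \qquad \tau_\lambda = \frac{1-\lambda}{1-\lambda_-}, \qquad \sigma_* = \frac{1}{1 + \lambda_+ - \lambda_-}, \qquad \lambda_* = \sigma_* \lambda_+ .
\]
Then $\lambda_- < \lambda_* < \lambda_+$. Both $\sigma_\lambda$ and $\tau_\lambda$ equal $\sigma_*$ at $\lambda_*$, and $\sigma_\lambda - \tau_\lambda$ has the sign of $\lambda - \lambda_*$.

\begin{lemma}
\label{lem:fe}
Let $\alpha > 0$, let $\kappa : [0,1] \to (-\infty, \infty]$ be finite near $\lambda_*$, and let $f$ be continuous on $[0, \infty)$ with $f(0) = 0$. Suppose that
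\begin{equation}
\label{eq:fe}
  \min_\lambda \{ f(\sigma_\lambda s) - f(\tau_\lambda s) + \kappa(\lambda) s^\alpha \} = 0, \qquad s > 0,
\end{equation}
with a minimizer $\lambda(s)$ that is continuous in $s$. Then $f(s)/s^\alpha$ is bounded. If $\kappa(\lambda_*) \ne 0$ or if $\kappa$ is differentiable at $\lambda_*$, then $f(s)/s^\alpha$ is constant, and equal to one of two numbers that depend only on $\alpha$, $\lambda_\pm$ and $\kappa$.
\end{lemma}

\begin{proof}
For $\lambda \ne \lambda_*$, put $e(\lambda) = -\kappa(\lambda)/(\sigma_\lambda^\alpha - \tau_\lambda^\alpha)$, and let
\[
  e_+ = \sup_{\lambda > \lambda_*} e(\lambda), \qquad e_- = \inf_{\lambda < \lambda_*} e(\lambda).
\]
For $\lambda > \lambda_*$, sum the inequality $f(\sigma_\lambda s) - f(\tau_\lambda s) \ge -\kappa(\lambda) s^\alpha$ over the points $s (\tau_\lambda/\sigma_\lambda)^j$, $j \ge 0$. The result is $f(r) \ge e(\lambda) r^\alpha$ for all $r > 0$. The case $\lambda < \lambda_*$ is symmetric, so that
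\[
  e_+ r^\alpha \le f(r) \le e_- r^\alpha .
\]
This proves the first claim. If $\kappa$ vanishes and is differentiable at $\lambda_*$, then $e$ has a two-sided limit there. Hence $e_- \le e_+$, and we are done.

If $\kappa(\lambda_*) \ne 0$, then $\lambda(s)$ never equals $\lambda_*$, and so it stays on one side of it. Suppose that $\lambda(s) > \lambda_*$, and put $f_0(r) = f(r) - e_+ r^\alpha \ge 0$. At $\lambda = \lambda(s)$,
\[
  f_0(\sigma_\lambda s) - f_0(\tau_\lambda s) = \{e(\lambda) - e_+\} (\sigma_\lambda^\alpha - \tau_\lambda^\alpha) s^\alpha \le 0 .
\]
If $f_0$ takes a positive value, let $r$ be the first point where it takes that value. The map $s \mapsto \sigma_{\lambda(s)} s$ is continuous and lies between $\sigma_* s$ and $s/\lambda_+$, so it equals $r$ for some $s$. Then $\tau_{\lambda(s)} s < r$ and $f_0(\tau_{\lambda(s)} s) \ge f_0(r)$, a contradiction. Hence $f_0 \equiv 0$. If $\lambda(s) < \lambda_*$, apply the same argument to $e_- r^\alpha - f(r)$, with $\sigma$ and $\tau$ interchanged.
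\end{proof}

\begin{lemma}
\label{lem:left}
Consider a limit triple for which $\Lambda$ is not constant.
\begin{itemize}
\item[(i)] Let $\alpha \ne 1$ and let $\Lambda$ be constant on each side of $0$. Suppose that $U$ and $V$ have mean zero if $\alpha > 1$ and are subordinators without drift if $\alpha < 1$. Then each of them is strictly $\alpha$-stable or zero. Given $L$ and $\lambda_\pm$, there are only finitely many possibilities for their laws.
\item[(ii)] Let $\alpha = 1$. Then $U$ and $V$ are both $1$-stable with L\'evy tail $B/x$, where $B = C/(1 + \lambda_+ - \lambda_-)$. The law of $L$ determines $B$ and is not stable.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: a variational formula.} Let $\psi_U(s) = \log \E[e^{-s U(1)}]$ for $s \ge 0$, and define $\psi_V$ and $\psi_M$ likewise. These functions are finite, continuous and convex, and analytic on $(0, \infty)$. The convex conjugate $H^*(\lambda) = \sup_y \{\lambda y - H(y)\}$ is finite on $(\lambda_-, \lambda_+)$ and infinite outside $[\lambda_-, \lambda_+]$. For $s > 0$, put
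\[
  \chi_s(\lambda) = \psi_U(\lambda s) + \psi_V((1-\lambda) s), \qquad \Psi(s) = \min_{0 \le \lambda \le 1} \{\chi_s(\lambda) + s H^*(\lambda)\}.
\]
As $U$ and $V$ are not both deterministic, $\chi_s$ is strictly convex. The minimizer $\lambda(s)$ is therefore unique, and both $\lambda(s)$ and $\Psi(s)$ are continuous in $s$.

With $\lambda = \lambda(s)$, let $G_s(y) = H(y) - \lambda y + H^*(\lambda) \ge 0$. Let $\Pr_s$ be the law whose density up to time $t$ is proportional to $\exp\{-s \lambda U(t) - s (1-\lambda) V(t)\}$. Then
\begin{equation}
\label{eq:J}
  \E[e^{-s W(t)}] = e^{t \Psi(s)} J(s,t), \qquad J(s,t) = \E_s[e^{-st \, G_s(Y(t)/t)}].
\end{equation}
Under $\Pr_s$, the process $Y$ is a L\'evy process with mean $y(s) = -\chi_s'(\lambda)/s$ at time one. This mean is finite, since an endpoint at which $\chi_s$ has infinite slope cannot be the minimizer. Minimality says that $y(s)$ is a subgradient of $H^*$ at $\lambda$, that is, $G_s(y(s)) = 0$. By the law of large numbers, $\log J(s,t) = o(t)$ as $t \to \infty$. With $K(s) = \log \E[e^{-s W(1)}]$, we obtain
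\begin{equation}
\label{eq:K}
  t^{-1} \{K(a(t) s) - s b(t)\} \to \Psi(s), \qquad t \to \infty .
\end{equation}
Let $\alpha < 2$, so that $a(t) = t^{1/\alpha}$. Comparing \eqref{eq:K} at $(rs, t)$ and at $(s, r^\alpha t)$ shows that
\begin{equation}
\label{eq:hom}
  \Psi(rs) - r^\alpha \Psi(s) \text{ is proportional to } s, \text{ for each } r > 0 .
\end{equation}
Moreover, $\Psi(2) - 2\Psi(1) = \lim_{s \to \infty} s^{-\alpha} \{K(2s) - 2K(s)\}$. This number is unaffected by a translation of $W(1)$, so it is determined by $L$.

\emph{Step 2: proof of (i).} Here $H^* = 0$ on $[\lambda_-, \lambda_+]$. Let first $\alpha < 2$. We have
\[
  \psi_U(\lambda_+ s) + \psi_V((1-\lambda_-) s) = \psi_M(s) = -C \, \Gamma(1-\alpha) s^\alpha ,
\]
and the two terms on the left have the same sign. Hence $\Psi(s)/s^\alpha$ is bounded on $(0, \infty)$, and \eqref{eq:hom} gives $\Psi(s) = B s^\alpha$ for a constant $B$ determined by $L$. This is equation \eqref{eq:fe} for $f(s) = \psi_U(\lambda_+ s)$ and $\kappa(\lambda) = \psi_M(\tau_\lambda) - B + H^*(\lambda)$. Lemma~\ref{lem:fe} yields the claim.

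If $\alpha = 2$, let $s_U$ and $s_V$ be the variances of $U(1)$ and $V(1)$. Let $A_1 > A_0$ be the maximum and the minimum of the strictly convex function $v(\lambda) = \lambda^2 s_U + (1-\lambda)^2 s_V$ on $[\lambda_-, \lambda_+]$. Since $W(t) \eqd \sqrt t \, W(1)$, equation \eqref{eq:K} gives $2 s^{-2} K(s) \to A_0$. Since $W(1)$ is a maximum of two normal variables, $2 s^{-2} \log \E[e^{s W(1)}] \to A_1$. So $L$ determines $A_0$ and $A_1$. The point $(s_U, s_V)$ lies on one of the two lines $v(\lambda_\pm) = A_1$. It also lies on one of the lines $v(\lambda_\pm) = A_0$ or on the conic $s_U s_V = A_0 (s_U + s_V)$. None of these three curves contains either of the first two lines, so only finitely many points qualify.

\emph{Step 3: proof of (ii).} Now $\psi_M(s) = C s \log s + d_0 s$, and \eqref{eq:hom} and continuity give $\Psi(s) = B s \log s + d_1 s$, with $B$ determined by $L$. The inequality $\Psi(s) \le \psi_M(\sigma_* s) + s H^*(\lambda_*)$ holds for all $s > 0$, which forces $B = C \sigma_*$. A stable $L$ would have $B = C$, so $L$ is not stable. Put $f(s) = \psi_U(\lambda_+ s) - B \lambda_+ s \log s$. Then
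\[
  \psi_V((1-\lambda_-) s) = B (1-\lambda_-) s \log s + d_0 s - f(s),
\]
and it remains to show that $f$ is linear. For $0 \le \lambda \le 1$,
\begin{equation}
\label{eq:chi}
  \chi_s(\lambda) = f(\sigma_\lambda s) - f(\tau_\lambda s) + B s \log s + s \kappa_0(\lambda),
\end{equation}
where $\kappa_0(\lambda) = B \lambda \log \sigma_\lambda + B (1-\lambda) \log \tau_\lambda + d_0 \tau_\lambda$. So \eqref{eq:fe} holds with $\kappa = \kappa_0 + H^* - d_1$. By Lemma~\ref{lem:fe}, $f(s)/s$ is bounded, and we are done unless $\kappa(\lambda_*) = 0$ and $H^*$ has a corner at $\lambda_*$.

In that case we use the next term in \eqref{eq:J}. We have $\lambda(s) \equiv \lambda_*$. Thus $G_s = G$ does not depend on $s$, and its zero set is a compact interval $[y_1, y_2]$ containing $y(s)$. By \eqref{eq:type} and \eqref{eq:J},
\[
  J(s,t) = J(st, 1) \exp[s \{B t \log t - b(t)\}].
\]
Fix $t$ and let $s \to \infty$. As there is no Gaussian component, the variance of $Y(t)$ under $\Pr_s$ tends to zero. So $\E_s[G(Y(t)/t)] \to 0$, and Jensen's inequality gives $\log J(s,t) = o(s)$. It follows that $b(t) = B t \log t$, and $J(s,t)$ depends only on $st$.

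The Cram\'er rate function of $Y$ under $\Pr_s$ is finite and continuous, and equals
\[
  I_s(y) = \chi_s(\lambda_*) - \min_{0 \le \lambda \le 1} \{\chi_s(\lambda) + s (\lambda - \lambda_*) y\}.
\]
Here we used that $f(s) = O(s)$ implies $\psi_U'(0+) = \psi_V'(0+) = -\infty$, so that the Laplace transform is infinite for $\lambda \notin [0,1]$. For the same reason the minimizer is interior, and $I_s(y)$ is analytic in $s$ by the implicit function theorem. For $\eps > 0$ and large $t$,
\[
  \tfrac12 \Pr_s\bigl[Y(t)/t \notin [y_1 - \eps, y_2 + \eps]\bigr] \le 1 - J(s,t) \le \Pr_s\bigl[Y(t)/t \notin [y_1, y_2]\bigr].
\]
By Cram\'er's theorem, $-t^{-1} \log\{1 - J(s,t)\} \to \min\{I_s(y_1), I_s(y_2)\}$. This minimum is therefore proportional to $s$. By analyticity, $I_s(y_i) = d_2 s$ for one index $i$, a constant $d_2$, and all $s > 0$. In view of \eqref{eq:chi}, this is equation \eqref{eq:fe} with
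\[
  \kappa(\lambda) = \kappa_0(\lambda) - \kappa_0(\lambda_*) + (\lambda - \lambda_*) y_i + d_2 .
\]
This function is differentiable at $\lambda_*$, so $f$ is linear by Lemma~\ref{lem:fe}.
\end{proof}

\section{Weak convergence}
\label{sec:dto}

Let $Z_\alpha$ and $Z_\alpha'$ be independent and identically distributed. They are standard normal if $\alpha = 2$. For $\alpha < 2$, they are stable with L\'evy tail $x^{-\alpha}$ and no negative jumps: $\log \E[e^{-s Z_\alpha}]$ equals $-\Gamma(1-\alpha) s^\alpha$ if $\alpha \ne 1$ and $s \log s$ if $\alpha = 1$. Put
\[
  q_\pm(x) = \begin{cases} \Pr[X^\pm > x] & \text{if } \alpha < 2, \\ x^{-2} \, \E[(X^\pm)^2 ; X^\pm \le x] & \text{if } \alpha = 2, \end{cases}
  \qquad q = q_+ + q_- .
\]
We say that $D(\alpha, p)$ holds if $q$ is regularly varying with index $-\alpha$ and $q_+(x)/q(x) \to p \in [0,1]$ as $x \to \infty$. By classical theory (\citealp[Section~XVII.5]{feller71}; \citealp{rvaceva}), this is equivalent to the existence of constants such that
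\begin{equation}
\label{eq:classical}
  a_n^{-1} (U_n - n u_n, V_n - n v_n) \dto \bigl(p^{1/\alpha} Z_\alpha, (1-p)^{1/\alpha} Z_\alpha'\bigr).
\end{equation}
Then $n q(a_n) \to 1$ and $a_n$ is admissible. One centers at the means if $\alpha > 1$, and not at all if $\alpha < 1$.

We first treat Cauchy tails (Subsection~\ref{ss:cauchy}), which occur both with a finite mean (Subsection~\ref{ss:finite}) and without one (Subsection~\ref{ss:infinite}).

\subsection{Cauchy tails}
\label{ss:cauchy}

We say that condition (C) holds if $D(1, 1/2)$ holds and there are $x_0, \delta \in \RR$ and $\gamma \in [0, \infty]$, with $\Pr[X = x_0] > 0$ in case $\gamma = 0$, such that
\[
  x \Pr[|X| > x] \to \gamma, \qquad \frac{\mu(x) - x_0}{x \Pr[|X| > x]} \to \delta, \qquad x \to \infty .
\]
A centering condition of this kind also occurs for Student's statistic \citep{cg}. Put $F_\gamma(z) = F(x_0 + \gamma z)$, interpreted as a pointwise limit if $\gamma \in \{0, \infty\}$, and let $h_{\gamma,\delta}(y) = \int_0^{y+\delta} F_\gamma(z) \, \diff z$.

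\begin{proposition}
\label{prop:cauchy}
Under (C), convergence \eqref{eq:conv} holds with $n \Pr[|X| > a_n] \to 1$ and the non-stable limit
\begin{equation}
\label{eq:Lcauchy}
  L = Z_1'/2 + h_{\gamma,\delta}\bigl((Z_1 - Z_1')/2\bigr).
\end{equation}
Conversely, if \eqref{eq:conv} holds and some limit triple has $\alpha = 1$ and a nonconstant $\Lambda$, then (C) holds.
\end{proposition}

\begin{proof}
Put $\delta_n = n \{\mu(a_n) - x_0\}/a_n$. Under (C), we have $a_n/n \to \gamma$ and $\delta_n \to \delta$. Lemma~\ref{lem:sub} applies with $\Lambda(y) = F_\gamma(y + \delta)$ and gives \eqref{eq:Lcauchy}. The limit is not stable by Lemma~\ref{lem:left}(ii).

For the converse, rescale $a_n$ so that $B = 1/2$. As $L$ is not stable, every limit triple has a nonconstant $\Lambda$, and Lemma~\ref{lem:left}(ii) applies to all of them. They share the value of $\lambda_+ - \lambda_- = C/B - 1$. Centering at $m_\pm(a_n)$ makes the drifts of $U$ and $V$ vanish with respect to the truncation function $\min(x, 1)$. So the law of $(U, V)$ is always the same, and $Y(1)$ is symmetric Cauchy.

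For the given triple, let $x_0$ be a quantile of $F$ at a level in $(\lambda_-, \lambda_+)$. Then $F(x_0) > 0$ and $F(x_0-) < 1$. By the definition of $\Lambda$, the sequence $\delta_n$ is bounded along the given subsequence. Hence $\rho_n = \Pr[\bar X_n \ge x_0]$ has a limit point in $(0,1)$.

Take any subsequence along which $\rho_n \to \rho \in (0,1)$. By Lemma~\ref{lem:tight}, $a_n$ is admissible along it. It follows that $\delta_n \to \delta$, where $\Pr[Y(1) + \delta \ge 0] = \rho$. Along a further subsequence, $a_n/n \to \gamma \in [0, \infty]$, and $L$ has the law of a translate of $V(1) + h_{\gamma,\delta}(Y(1))$. We show that there is only one possible value of $\gamma$ and that there are at most two of $\delta$.

Let $(\gamma_1, \delta^{(1)})$ and $(\gamma_0, \delta^{(0)})$ be possible, with $\gamma_1 \ge \gamma_0$. The difference $\lambda_+ - \lambda_-$ equals $\Pr[X = x_0] < 1$ if $\gamma = 0$, and $1$ otherwise. So $\gamma_0$ and $\gamma_1$ are both zero or both positive, and $\lambda_\pm$ are the same for the two pairs. Put $h_1 = h_{\gamma_1, \delta^{(1)}}$ and $h_0 = h_{\gamma_0, \delta^{(0)}} + b$, with $b$ such that the variables $W_i = V(1) + h_i(Y(1))$ have the same law. The function $\Delta = h_1 - h_0$ has limits
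\[
  \Delta(\pm\infty) = (\gamma_0^{-1} - \gamma_1^{-1}) \, \E[(X - x_0)^\pm] + \lambda_\pm (\delta^{(1)} - \delta^{(0)}) - b,
\]
where the first term is omitted if $\gamma_0 = \gamma_1$. In particular, $\Delta$ is bounded below. Let $W_w = w W_1 + (1-w) W_0$. The variables $\min\{(W_i - x)^+, x\}$, $i = 0, 1$, have equal means, so
\[
  \int_0^1 \E[\Delta(Y(1)) ; \, x < W_w < 2x] \, \diff w = 0 .
\]
In the notation of the proof of Lemma~\ref{lem:right}, we have $W_w = g_0(N(1)) + o(\|N(1)\|)$ for large $\|N(1)\|$, uniformly in $w$. Also, $x \Pr[N(1)/x \in \cdot\,] \to \Pi$ as $x \to \infty$. Intersect $\{x < W_w < 2x\}$ with $\{Y(1) > R\}$, $\{Y(1) < -R\}$ and $\{|Y(1)| \le R\}$. The three probabilities, multiplied by $x$, tend to $\lambda_+/4$, $(1-\lambda_-)/4$ and $0$, uniformly in $w$. Letting $R \to \infty$, we find
\begin{equation}
\label{eq:Delta}
  \lambda_+ \Delta(\infty) + (1 - \lambda_-) \Delta(-\infty) = 0 .
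\end{equation}
So $\Delta$ is bounded. Truncating $W_0$ and $W_1$ at $\pm x$ and using dominated convergence, we also get $\E[\Delta(Y(1))] = 0$.

If $\gamma_1 > \gamma_0 > 0$, then $x \Pr[|X| > x]$ does not tend to zero. Thus $\E|X| = \infty$ and $\Delta$ is unbounded, a contradiction. Hence $\gamma_0 = \gamma_1 = \gamma$. By \eqref{eq:Delta}, $b = \omega (\delta^{(1)} - \delta^{(0)})$, with $\omega$ depending only on $\lambda_\pm$. The function
\[
  \delta \mapsto \E[h_{\gamma,\delta}(Y(1)) - h_{\gamma,0}(Y(1))] - \omega \delta
\]
then takes the same value at $\delta^{(0)}$ and $\delta^{(1)}$. Its derivative $\E[F_\gamma(Y(1) + \delta)] - \omega$ is strictly increasing. So at most two values of $\delta$ are possible, and $\rho_n$ has at most two limit points in $(0,1)$.

Concentration functions of sums of nondegenerate, independent and identically distributed variables tend to zero. Therefore
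\[
  |\rho_{n+1} - \rho_n| \le \Pr\bigl[n |\bar X_n - x_0| \le |X_{n+1} - x_0|\bigr] \to 0 .
\]
The limit points of $\rho_n$ thus form an interval, which must be a single point of $(0,1)$. Along the full sequence, we now have $a_n/n \to \gamma$, $\delta_n \to \delta$, $a_{n+1}/a_n \to 1$, and $n \Pr[X^\pm > x a_n] \to 1/(2x)$ for $x > 0$. Between $a_n$ and $a_{n+1}$, the function $\mu(\cdot)$ varies by $o(a_n/n)$. Condition (C) follows.
\end{proof}

\subsection{Finite mean, infinite variance}
\label{ss:finite}

By translation invariance, we may take $\E[X] = 0$. Put $\pi_- = F(0-)$ and $\pi_+ = F(0)$, both of which lie in $(0,1)$, and let
\[
  \xi_\pm = \pi_\pm X^+ + (1 - \pi_\pm) X^-, \qquad \delta(x) = \frac{\mu(x)}{x \Pr[|X| > x]} .
\]

\begin{theorem}
\label{thm:finite}
Let $X_1, X_2, \ldots$ be independent and identically distributed, with mean zero and infinite variance. Then \eqref{eq:conv} holds for some $a_n$, $b_n$ and $L$ if and only if one of the following conditions is satisfied. Up to location and scale, $L$ is as indicated.
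\begin{itemize}
\item[(a)] $\pi_- = \pi_+$, and $\xi_+$ is in the domain of attraction of a stable law of index $\alpha \in [1,2]$. Then $L = Z_\alpha$.
\item[(b)] $\pi_- < \pi_+$, and $D(\alpha, p)$ holds for some $\alpha \in (1,2]$ and $p \in [0,1]$. Then
\[
  L = \max_{\lambda \in \{\pi_-, \pi_+\}} \{\lambda p^{1/\alpha} Z_\alpha + (1-\lambda)(1-p)^{1/\alpha} Z_\alpha'\}.
\]
\item[(c)] $\pi_- < \pi_+$, $D(1, 1/2)$ holds, and $\delta(x) \to \delta \in \RR$. Then
\[
  L = \max_{\lambda \in \{\pi_-, \pi_+\}} \{\lambda (Z_1/2 + \delta) + (1-\lambda) Z_1'/2\}.
\]
\item[(d)] $\pi_- < \pi_+$ and, for one choice of the sign, $\delta(x) \to \pm\infty$ and $\xi_\pm$ is in the domain of attraction of a stable law of index one. Then $L = Z_1$.
\end{itemize}
One can take for $a_n$ the norming constants of $\xi_\pm$ in (a) and (d), and those in \eqref{eq:classical} in (b) and (c).
\end{theorem}

\begin{proof}
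Suppose that $a_n$ is admissible along the full sequence and that $F(\mu(a_n) + a_n y/n) \to \pi_\pm$ for all $y$, with a fixed sign. By Lemma~\ref{lem:sub}, there are constants $b_n'$ such that
\begin{equation}
\label{eq:lin}
  T_n = \pi_\pm U_n + (1 - \pi_\pm) V_n + b_n' + o_p(a_n).
\end{equation}
The first two terms form a sum of $n$ independent copies of $\xi_\pm$.

\emph{Sufficiency.} In (a) and (d), the norming constants of $\xi_\pm$ are $o(n)$. They are admissible, because $\xi_\pm$ lies between two positive multiples of $|X|$. We have $\mu(a_n) \to 0$. In (d), $n \Pr[|X| > a_n]$ is bounded away from zero and infinity, so that $n \mu(a_n)/a_n \to \pm\infty$. In both cases \eqref{eq:lin} applies. Case (b) follows from \eqref{eq:classical} and Lemma~\ref{lem:sub} with $u_n = v_n = \theta/2$. Case (c) is Proposition~\ref{prop:cauchy} with $\gamma = x_0 = 0$.

\emph{Necessity.} Since $T_n/n \to \theta/2$ almost surely, we have $a_n = o(n)$. By Lemma~\ref{lem:tight} with $x' < 0 < x''$, the full sequence $a_n$ is admissible. Hence $a_{n+1}/a_n \to 1$. If $\pi_- = \pi_+$, then \eqref{eq:lin} gives (a). So let $\pi_- < \pi_+$. Every $\Lambda$ is then either constant or has a single jump, from $\pi_-$ to $\pi_+$, at some point $y_0$.

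We claim that $a(t) = t^{1/\alpha}$ for every limit triple. Only the case where $\alpha = 2$ and $\Lambda$ jumps needs an argument, and there the claim is clear if $\E[Y(1)] = y_0$. Otherwise $W(t)$ coincides with a Brownian motion with drift, with probability tending to one as $t \to \infty$. By \eqref{eq:type}, $W(1)$ would be normal. But
\begin{equation}
\label{eq:dom}
  W(1) \ge \lambda U(1) + (1-\lambda) V(1) - H^*(\lambda), \qquad \pi_- \le \lambda \le \pi_+ ,
\end{equation}
and the variance of the right-hand side is strictly convex in $\lambda$. This is impossible, as a normal variable can only dominate normal variables of the same variance.

So $a_n$ is regularly varying with index $1/\alpha$, and $a_n = o(n)$ forces $\alpha \ge 1$.

Let $\alpha > 1$ and pick $\beta \in (1, \alpha)$. By Potter's bounds \citep[Theorem~1.5.6]{bgt}, $a_k \le 2 a_n (k/n)^{1/\beta}$ for large $n$ and all $k \ge n$. Since $k Q(a_k)$ is bounded, we get $n Q(x a_n) = O(x^{-\beta})$ uniformly in $x \ge 1$. Hence, uniformly in $R \ge 1$ and large $n$,
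\[
  n \, \E[(|X| - R a_n)^+]/a_n = O(R^{1-\beta}).
\]
We may therefore use $u_n = v_n = \theta/2$ in Lemma~\ref{lem:sub}. The vectors $\zeta_n = a_n^{-1}(U_n - n\theta/2, V_n - n\theta/2)$ are uniformly integrable, since the centered sums truncated at $R a_n$ are bounded in $L^2$. So $U$ and $V$ have mean zero and $\Lambda$ jumps at $0$. By Lemma~\ref{lem:left}(i), the laws of $\zeta_n$ have finitely many limit points, all with independent stable coordinates. The sequence $\zeta_n$ is tight and $\zeta_{n+1} - \zeta_n \to 0$ in probability, so the set of limit points is connected. It is thus a singleton. After rescaling, we have \eqref{eq:classical} and hence (b).

Let $\alpha = 1$. If some $\Lambda$ is nonconstant, Proposition~\ref{prop:cauchy} gives (C). Since $\E[X] = 0$, necessarily $\gamma = x_0 = 0$, which is (c). Otherwise $n |\mu(a_n)|/a_n \to \infty$. Between $a_n$ and $a_{n+1}$, the function $\mu(\cdot)$ varies by $o(a_n/n)$, so its sign is eventually constant. Then \eqref{eq:lin} holds with that sign, and $\xi_\pm$ is attracted to $L$ with norming constants $a_n$. It follows that $n \Pr[|X| > x]$ is bounded away from zero and infinity for $x$ between $a_n$ and $a_{n+1}$. So $\delta(x) \to \pm\infty$, which is (d).
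\end{proof}

\begin{remark}
Convergence of $\MADn$ neither implies nor is implied by convergence of $\bar X_n$. Let $\Pr[|X| > x] = x^{-\alpha}$ for large $x$, with $1 < \alpha \le 2$. Let $X$ have sign $(-1)^j$ when $x_j < |X| \le x_{j+1}$, where $\log x_{j+1}/\log x_j \to \infty$. Then $q_+/q$ has no limit. Place the remaining mass on a bounded set in such a way that $\E[X] = 0$ and $\Pr[X < 0] = \Pr[X > 0]$.

If $\Pr[X = 0] = 0$, then $\xi_+ = |X|/2$ and $\MADn$ has a stable limit, although $\bar X_n$ has no nondegenerate limit for $\alpha < 2$. If $\Pr[X = 0] > 0$, then no normalization of $\MADn$ has a nondegenerate limit, although $\bar X_n$ is asymptotically normal for $\alpha = 2$.
\end{remark}

\subsection{Infinite mean}
\label{ss:infinite}

We now place the origin at a median, so that $F(0) > 0$ and $F(0-) < 1$.

\begin{theorem}
\label{thm:infinite}
Let $X_1, X_2, \ldots$ be independent and identically distributed, with median zero and $\E|X| = \infty$. Then \eqref{eq:conv} holds with a limit that is not of the type of $Z_1$ if and only if one of the following conditions is satisfied. Up to location and scale, $L$ is as indicated.
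\begin{itemize}
\item[(a)] $D(\alpha, p)$ holds for some $\alpha \in (0,1)$ and $p \in [0,1]$. Then
\[
  L = \max\{p^{1/\alpha} Z_\alpha, (1-p)^{1/\alpha} Z_\alpha'\}.
\]
\item[(b)] Condition (C) holds. Then $L$ is given by \eqref{eq:Lcauchy}.
\end{itemize}
The limit $Z_1$ also occurs, and it can do so only if $m$ is slowly varying.
\end{theorem}

\begin{proof}
Condition (a) is sufficient by \eqref{eq:classical} and the last part of Lemma~\ref{lem:exp}, and (b) by Proposition~\ref{prop:cauchy}. For a translate of the Pareto law with tail $1/x$, Lemma~\ref{lem:sub} applies with $r_n = n$ and $\Lambda \equiv 1$, and the limit is $Z_1$.

Now assume \eqref{eq:conv}. Since $T_n \ge 0$, the sequence $\beta_n = b_n/a_n$ is bounded below.

\emph{Case 1: $\liminf \beta_n < \infty$.} Take a subsequence along which $\beta_n \to \beta \in \RR$. By Lemma~\ref{lem:exp}, $(U_n + V_n)/a_n$ is tight along it, and so $a_n/n \to \infty$. We have
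\[
  \E[e^{-(U_n + V_n)/x}] \le \exp\{-n \, m(x)/(2x)\}, \qquad Q(x) \le m(x)/x .
\]
Taking $x = R a_n$, we see that $a_n$ is admissible and that $m(a_n) = O(a_n/n)$. Apply Lemma~\ref{lem:sub} with $u_n = v_n = 0$. Then $U$ and $V$ are subordinators, $\Lambda$ is the indicator of $(0, \infty)$, and $T_k/a_n \dto \max\{U(t), V(t)\}$ as $k/n \to t$. By Lemma~\ref{lem:right}, the subordinator $U + V$ is stable, so $\alpha < 1$.

In particular, $L$ is bounded below. Shift $b_n$ by a multiple of $a_n$ so that the left endpoint of $L$ is zero. The left endpoint of $\max\{U(t), V(t)\}$ is $t$ times the larger of the two drifts. This drift therefore equals $\beta$, and
\begin{equation}
\label{eq:contract}
  \beta \ge 0, \qquad \beta_k \to t^{1 - 1/\alpha} \beta \quad \text{as } k/n \to t .
\end{equation}
Taking $t = 2$ shows that $\liminf \beta_n = 0$. For $\eps > 0$ and all large $n$ with $\beta_n \le \eps$, we also have $\beta_k \le \eps$ for $2n \le k \le 4n$, since a sequence of counterexamples would contradict \eqref{eq:contract}. By induction, $\beta_n \to 0$.

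The full sequence $(U_n, V_n)/a_n$ is thus tight, and its limits have no drift. By Lemma~\ref{lem:left}(i), there are finitely many of them, all with independent stable coordinates. As in the proof of Theorem~\ref{thm:finite}, they form a connected set. We obtain \eqref{eq:classical} and hence (a).

\emph{Case 2: $\beta_n \to \infty$.} Now $\max(U_n, V_n)/b_n \to 1$ in probability. It follows that $b_n \to \infty$, $b_{n+1}/b_n \to 1$ and $n \Pr[|X| > 2 b_n] \to 0$. Markov's inequality for the sum of the $\min(|X_i|, 2b_n)$ gives $\liminf n \, m(2 b_n)/b_n > 0$. Hence $x \Pr[|X| > x]/m(x) \to 0$, so that $m$ is slowly varying.

It suffices to find one limit triple with $\alpha = 1$. Indeed, if its $\Lambda$ is constant, then $L$ is of the type of $Z_1$, and otherwise Proposition~\ref{prop:cauchy} gives (b). We select suitable scales by averaging, in a way reminiscent of P\'olya peaks \citep[Section~2.5]{bgt}.

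Let $P(x) = \Pr[X > x]$ if $\mu(x) \ge 0$, and $P(x) = \Pr[X < -x]$ otherwise. The derivative of $|\mu(x)|$ is $2P(x) - \Pr[|X| > x]$ almost everywhere. Therefore $\int_0^z P \ge m(z)/2$. By Fubini's theorem, $\int_0^z Q \le 2 m(z)$. Fix $k$ and consider the inequality
\begin{equation}
\label{eq:peak}
  \sum_{|j| \le k} \frac{2^j Q(2^j x)}{1 + j^2} \le 16 P(x).
\end{equation}
By slow variation, the integral of the left-hand side over $(0, z)$ is at most $7 m(z)$ for large $z$. That of the right-hand side is at least $8 m(z)$. As $m(z) \to \infty$, inequality \eqref{eq:peak} holds at some point $x_k \ge k$.

Put $n_k = \lceil 1/P(x_k) \rceil$. After passing to a subsequence, and replacing $X$ by $-X$ if necessary, we may assume that $n_k$ increases and that $\mu(x_k) \ge 0$. For every integer $j$,
\begin{equation}
\label{eq:two}
  \limsup_k \, n_k Q(2^j x_k) \le 16 (1 + j^2) 2^{-j} .
\end{equation}
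So $r_{n_k} = x_k$ is admissible. In the resulting triple, $\lambda_+ \ge F(0) > 0$, and $U$ has jumps because $n_k \Pr[X > x_k] \to 1$. Hence $W(1)$ is nondegenerate. By convergence of types, $a_{n_k}/x_k$ has a finite, positive limit, so that we have a limit triple after rescaling $a_n$. Its process $M$ has jumps, and its L\'evy tail $C x^{-\alpha}$ at $x = 2^j$ is at most the right-hand side of \eqref{eq:two}. Letting $j \to \pm\infty$ gives $\alpha = 1$.
\end{proof}

\begin{remark}
For the standard Cauchy distribution, (C) holds with $\gamma = 2/\pi$ and $x_0 = \delta = 0$. With $S = (Z_1 - Z_1')/\pi$, we find that $\MADn - (2/\pi) \log n$ converges weakly to a translate of
\[
  \{Z_1 + Z_1' + 2 S \arctan S - \log(1 + S^2)\}/\pi .
\]
\end{remark}

To complete the list of limits, consider finite variances. Corollary~3.2 of \citet{segers} then states that $\sqrt n (\MADn - \theta)$ converges weakly to the maximum of two jointly normal variables, corresponding to the two sums in \eqref{eq:segers}. If there is an atom at the mean, the argument following \eqref{eq:dom} shows that this limit is neither normal nor constant. If there is none, the limit is normal. It is degenerate only if $\xi_+$ is constant, that is, if $F$ is uniform on two points. For the points $\pm 1$ we have $\MADn = 1 - \bar X_n^2$, so that $n (\MADn - 1) \dto -Z_2^2$.

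\begin{corollary}
\label{cor:normal}
Let $X_1, X_2, \ldots$ be independent, with an arbitrary nondegenerate common distribution $F$. Then \eqref{eq:conv} holds with a normal limit if and only if $F$ is in the domain of attraction of the normal law, has no atom at its mean, and is not uniform on two points.
\end{corollary}

\begin{proof}
Finite variances were just discussed. For infinite variances, Theorems~\ref{thm:finite} and~\ref{thm:infinite} and the argument following \eqref{eq:dom} leave only case (a) of Theorem~\ref{thm:finite} with $\alpha = 2$. Attraction of $X$ to the normal law is equivalent to $\Pr[|X| > x]/Q(x) \to 0$. Since $\xi_+$ lies between two positive multiples of $|X|$, this property holds for $\xi_+$ if and only if it holds for $X$.
\end{proof}

\end{document}
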